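# On the Best Error Exponent for Learning the Structure of a Markov Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured networks are usually learned with the Chow–Liu algorithm, which returns the maximum likelihood tree. Its probability of returning a wrong tree decays exponentially with the number of samples. Tan, Anandkumar, Tong and Willsky computed the exponent and asked whether it is the best among all consistent learners. We show that it is not. We determine the best exponent at each distribution and prove that Chow–Liu never attains it. We then show that Chow–Liu can be improved without a loss anywhere. For alphabets of at least three symbols, one polynomial-time learner has an exponent at least as large at every tree distribution, and strictly larger at almost every one. A loss-free improvement exists for binary variables too, and with four or more variables the gain can approach a factor of four.

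## 1 Introduction

A Bayesian network in which each variable has at most one parent can be learned efficiently. Chow and Liu (1968) showed that the maximum likelihood tree is a maximum-weight spanning tree for the empirical mutual informations. When the goal is the *structure*, a natural measure of quality is the exponential rate at which the probability of a wrong tree decays. This error exponent was found in (Tan et al. 2011) for discrete variables and in (Tan et al. 2010) for Gaussian ones.

Section IX of (Tan et al. 2011) asks whether the Chow–Liu exponent is the largest among all consistent estimators of the edge set. Later work treated homogeneous Ising trees. There, maximum likelihood with knowledge of the model class has the same exponent as Chow–Liu (Tandon et al. 2020), and a larger exponent was obtained by sampling actively (Zhang et al. 2021). To our knowledge the original question has remained open.

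Our starting point is the analysis of under-fitting in (Zuk et al. 2006). Structures are viewed there as subsets of the simplex which compete for the sample distribution, and the true structure is compared with one rival at a time. The error of a penalized likelihood score is bounded below through $D(G\|P)$, the cost of a sample that looks exactly like a distribution of the wrong structure $G$. We show that Chow–Liu always errs at a strictly smaller cost. We then show that part of the gap can be given to one tree without harming any distribution of another.

The results concern $n\ge3$ variables over $q\ge2$ symbols.

1. The best exponent of a consistent learner at $P$ is the minimum of $D(T'\|P)$ over wrong trees $T'$. It exceeds the Chow–Liu exponent at every $P$ (Theorem 1).
2. For $q\ge3$, a single learner with no side information is never worse than Chow–Liu and is strictly better almost everywhere. It runs in polynomial time for fixed $q$ (Theorem 2).
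3. For all $q$ and $n$, some learner is never worse than Chow–Liu and is somewhere better. For $n\ge4$ it can be better by any factor below four (Theorems 3 and 4).

Several tools come from earlier work. The converse in Theorem 1 is the usual change of measure (Bahadur 1971), applied to Markov order estimation in (Finesso et al. 1996). The matching learner uses the test of Hoeffding (1965). The rule of Section 3.2 is a variant of the competitive minimax rule of Feder and Merhav (2002). Erez and Feder (2003) showed, for linear Gaussian channels, that a generalized likelihood ratio test can sometimes be improved uniformly. Our main task is to prove that trees leave room for such an improvement.

Section 2 gives definitions and describes the most likely errors of Chow–Liu. Section 3 contains the two main theorems. Section 4 treats the size of the gain and the binary case, and Section 5 discusses what remains open.

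## 2 Preliminaries and Definitions

Let $X_1,\dots,X_n$ take values in an alphabet of size $q$. For a spanning tree $T$, let $\mathcal M(T)$ be the compact set of distributions that factorize along $T$. Let $\mathcal M^+(T)$ be the dense subset of strictly positive distributions in which the two ends of each edge are dependent. A *tree distribution* is a member of some $\mathcal M^+(T)$. "Almost every" refers to Lebesgue measure on the conditional probability tables.

Logarithms are natural, and $D$ is relative entropy. As in (Zuk et al. 2006),
$$D(T\|P)=\min_{Q\in\mathcal M(T)}D(Q\|P).$$

For a pair $e=\{i,j\}$ and a distribution $Q$, we write $Q_e$ for the marginal, $s_e=\log\frac{Q_e}{Q_iQ_j}$, and $I_e=\mathbb E_Q s_e$ for the mutual information. Mutual information is convex in the channel, and a strictly positive channel is a mixture of a constant channel and another one. Hence:

**(DP)** Passing one variable through a strictly positive channel strictly decreases a nonzero mutual information.

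Call $(e,f)$ a *$T$-pair* if $f\notin T$ and $e$ lies on the path in $T$ between the ends of $f$. Put
$$\mathcal E_T=\{Q: I_e(Q)\le I_f(Q)\text{ for some }T\text{-pair }(e,f)\}.$$
These are the distributions for which $T$ is not the unique maximum-weight spanning tree. The set $\mathcal E_T$ contains $\mathcal M(T')$ for each $T'\ne T$, and by (DP) it is disjoint from $\mathcal M^+(T)$.

A *learner* maps $N$ independent samples to a tree. It is *consistent* if its error probability tends to zero at every tree distribution. Its exponent at $P\in\mathcal M^+(T)$ is
$$E(P)=\liminf_{N\to\infty}-\tfrac1N\log P^{(N)}(\text{output}\neq T).$$
We write $\hat P_N$ for the sample distribution. By the method of types (Cover and Thomas 1991), the event $D(\hat P_N\|P)\ge r$ has probability at most $e^{-Nr+O(\log N)}$. The exponent of Chow–Liu is (Tan et al. 2011, Theorem 5)
$$K(P)=\min_{Q\in\mathcal E_T}D(Q\|P).\tag{1}$$

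### 2.1 Properties of the Most Likely Error

The minimizers in eq. 1 need not be strictly positive, so we keep track of their support.

**Lemma 1** *Let $e\ne f$ be pairs, let $g=I_e-I_f$, and let $P$ be strictly positive with $g(P)>0$. If $Q$ minimizes $D(\cdot\|P)$ over $\{g\le0\}$, then:*

*(a) All one-variable marginals of $Q$ are strictly positive, and $Q(x)>0$ if and only if $Q_f(x_f)>0$.*

*(b) $I_e(Q)=I_f(Q)>0$, and $g$ has nonzero gradient at $Q$ within the face of the simplex given by the support of $Q$.*

*(c) On this support, $Q\propto P\exp(\lambda(s_f-s_e))$ for some $\lambda>0$, with $s_e,s_f$ computed from $Q$.*

**Proof** By *noise of rate $\epsilon$* on a variable we mean replacing it, with probability $\epsilon$, by a uniform symbol. This multiplies the information of each pair containing that variable by at most $1-\epsilon$, and leaves the other pairs unchanged.

Since $x\log x$ has slope $-\infty$ at zero, an $O(\epsilon)$ perturbation that puts mass of order $\epsilon$ outside the support of $Q$ decreases $D(\cdot\|P)$. Such a perturbation therefore cannot preserve $g\le0$.

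(a) Noise on a variable outside $f$ preserves $g\le0$, so it cannot enlarge the support. This gives the description of the support. Suppose a variable of $f$ never takes some value. Replace it by that value with probability $\epsilon$. This multiplies $I_f$ by exactly $1-\epsilon$ and does not increase $I_e$. Noise of rate $\epsilon$ on a variable of $e\setminus f$ then restores $g\le0$, a contradiction.

(b) We have $g(Q)=0$, since otherwise we could move toward $P$. Suppose both informations vanish. Then $Q$ is strictly positive by (a), and the gradient of $g$ vanishes. Let $f=\{i,j\}$ and let $\xi\neq0$ sum to zero. The direction $\xi(x_i)\xi(x_j)$ leaves $Q_e$ unchanged, and the Hessian of $g$ is negative on it. The directions of negative Hessian thus form a nonempty open cone, symmetric about the origin. As $Q\ne P$, one of them decreases $D$ to first order, a contradiction.

So $I_e(Q)>0$. Noise on a variable of $e\setminus f$ stays in the face and decreases $g$ at rate at least $I_e(Q)$.

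(c) The Lagrange condition in the face gives the formula with $\lambda\ge0$. If $\lambda=0$, then $Q$ is $P$ conditioned on a proper subset of the values of $x_f$. Passing to $(1-\epsilon)Q+\epsilon P$ lowers $D$ by an amount of order $\epsilon\log(1/\epsilon)$, and raises $g$ by at most that order. Noise of rate $\delta=O(\epsilon\log(1/\epsilon))$ on a variable of $e\setminus f$ restores $g\le0$. It costs only $O(\delta^2)$, because the conditional laws given $x_f$ were those of $P$. This contradicts minimality. ∎

**Lemma 2** *Let $Q_m\to P_0$, where $P_0$ is strictly positive and makes the ends of some edge of $T'$ independent. If $P'_m\in\mathcal M(T')$ and $D(Q_m\|P'_m)\le D(R\|P'_m)$ for all $R\in\mathcal E_{T'}$, then $P'_m\to P_0$.*

**Proof** Let $P'$ be a limit point. By lower semicontinuity, $D(P_0\|P')\le D(R\|P')$ for all $R\in\mathcal E_{T'}$. Taking a suitable point mass for $R$ shows that $D(P_0\|P')$ is finite, so $P'$ is strictly positive. If $P'\in\mathcal M^+(T')$, then $P_0$ is a minimizer as in Lemma 1 with $I_e=0$, contrary to (b). So $P'$ has an independent edge and lies in $\mathcal E_{T'}$. Taking $R=P'$ gives $P'=P_0$. ∎

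## 3 Improving on Maximum Likelihood

### 3.1 The Best Exponent at a Given Distribution

**Theorem 1** *Let $P\in\mathcal M^+(T)$. The largest value of $E(P)$ over consistent learners is*
$$K^*(P)=\min_{T'\ne T}D(T'\|P),$$
*and $K^*(P)>K(P)$.*

**Proof** Let $Q\in\mathcal M^+(T')$ with $T'\neq T$, and let $\delta>0$. With $Q$-probability tending to one, a consistent learner outputs $T'$ and the likelihood ratio $P^{(N)}/Q^{(N)}$ is at least $e^{-N(D(Q\|P)+\delta)}$. Hence $E(P)\le D(Q\|P)$, and by density $E(P)\le K^*(P)$.

Now consider the learner that outputs $T$ when $D(\hat P_N\|P)<K^*(P)-N^{-1/4}$, and otherwise runs Chow–Liu. Its exponent at $P$ is at least $K^*(P)$. It is consistent, because under any $Q$ as above $D(\hat P_N\|P)=D(Q\|P)+O(N^{-1/2})$ in probability.

Clearly $K^*(P)\ge K(P)$. Suppose some $Q\in\mathcal M(T')$, $T'\ne T$, has $D(Q\|P)=K(P)$. Take $e\in T\setminus T'$. The path in $T'$ between the ends of $e$ has an edge $f$ joining the two components of $T-e$. Then $(e,f)$ is a $T$-pair and $(f,e)$ is a $T'$-pair. Thus $I_e(Q)\le I_f(Q)$, and Lemma 1 applies to $Q$. By (a), the channels of $Q$ leading away from $f$ along $T'$ are strictly positive. So (DP) contradicts (b). ∎

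This answers the question as posed. However, the learner just described favors one distribution at the expense of others. The rest of the paper concerns improvements that have no such cost.

### 3.2 A Learner which is Never Worse

Consider finitely many hypotheses $H_i$, each a set of strictly positive distributions on a common finite set. Let $\mathcal E_i$ be a closed set, disjoint from $H_i$, that contains all point masses. Assume that $\mathcal E_i\cup\mathcal E_j$ is the whole simplex for $i\ne j$. Put
$$w_i(P)=\min_{R\in\mathcal E_i}D(R\|P).$$
This function is always finite, and it is positive and continuous on $H_i$.

Choose finite sets $H_{i,N}\subset H_i$ such that each $P\in H_i$ is a limit of points $P_N\in H_{i,N}$. The *ratio rule* selects an $i$ minimizing
$$\min_{P\in H_{i,N}}\frac{D(\hat P_N\|P)}{w_i(P)}.$$
Each ratio $r$ may be computed with error $o(1)(1+r)$.

A *contact* for $P\in H_i$ is a pair $(Q,P')$ such that, for some $j\ne i$:

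- $P'$ is in the closure of $H_j$;
- $Q$ is a limit of points outside $\mathcal E_i$, and also of points outside $\mathcal E_j$;
- $D(Q\|P)=w_i(P)$ and $D(Q\|P')=w_j(P')$.

The second condition implies $Q\in\mathcal E_i\cap\mathcal E_j$. So $Q$ is a most likely error for both $P$ and $P'$.

**Lemma 3** *The error exponent of the ratio rule at $P\in H_i$ is at least $w_i(P)$. It is strictly larger if $P$ has no contact.*

**Proof** Suppose the exponent is less than $c\,w_i(P)$. By the method of types, for infinitely many $N$ the rule errs on some $Q$ with $D(Q\|P)\le c\,w_i(P)$. The ratio of $P_N$ at $Q$ is at most $c+o(1)$. So for some $j\ne i$ and $P'\in H_j$,
$$D(Q\|P')\le(c+o(1))\,w_j(P').$$
If $c<1$, this puts $Q$ outside both $\mathcal E_i$ and $\mathcal E_j$, which is impossible.

If the exponent equals $w_i(P)$, let $c$ decrease to 1. Along a subsequence we get a fixed $j$ and points $Q_m\to Q$, $P'_m\to P'$, with $D(Q\|P)\le w_i(P)$. Mix a vanishing fraction of $P'_m$ into $Q_m$. By convexity we may then assume $D(Q_m\|P'_m)<w_j(P'_m)$, so that $Q_m\notin\mathcal E_j$. Also by convexity, the open segment from $Q$ to $P$ avoids $\mathcal E_i$. Finally, for each $R\in\mathcal E_j$,
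$$D(Q\|P')\le\liminf D(Q_m\|P'_m)\le\lim D(R\|P'_m)=D(R\|P').$$
Thus $(Q,P')$ is a contact. ∎

We use the ratio rule in place of each comparison of two mutual informations. For distinct pairs $e,f$, define a hypothesis on the variables of $e\cup f$ as follows.

- **Disjoint pairs.** $H_{e,f}$ consists of the strictly positive four-variable Markov chains with middle link $e$ and $I_e>0$. We set $\mathcal E_{e,f}=\{I_e\le I_f\}$.
- **Overlapping pairs,** say $e=\{1,2\}$ and $f=\{1,3\}$. $H_{e,f}$ consists of the strictly positive chains $X_1-X_2-X_3$ with $I_e>0$. The set $\mathcal E_{e,f}$ consists of $\{I_e\le I_f\}$ and all distributions under which $X_2$ is a function of $X_1$.

Say that $e$ *beats* $f$ if the ratio rule prefers $H_{e,f}$ to $H_{f,e}$. The *tournament learner* discards a pair $f$ when its ends are joined by a path of pairs that all beat $f$. It outputs the remaining pairs, or an arbitrary tree if they do not form one.

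**Proposition 1** *The tournament learner has $E(P)\ge K(P)$ for every $P\in\mathcal M^+(T)$. The inequality is strict if, for every $T$-pair $(e,f)$, the marginal $P_{e\cup f}$ has no contact. For fixed $q$ the learner can be run in time $n^4N^{O(1)}$.*

**Proof** Suppose $e$ beats $f$ for every $T$-pair. Then every non-edge is discarded. An edge $e\in T$ is kept, because any other path between its ends contains a pair joining the components of $T-e$, and that pair loses to $e$. So the output is $T$.

For a $T$-pair we have $P_{e\cup f}\in H_{e,f}$, and we claim that $w_{e,f}(P_{e\cup f})\ge K(P)$. Extend any $R\in\mathcal E_{e,f}$ to all variables using the conditional law of $P$. This preserves the divergence, so it suffices to show that the extension lies in $\mathcal E_T$. This is clear if $I_e\le I_f$. If $X_2$ is a function of $X_1$, take a neighbor $k\ne1$ of $2$ in $T$. Then $I_{2k}\le I_{1k}$, and $(\{2,k\},\{1,k\})$ is a $T$-pair. Lemma 3 and a union bound now give both statements on $E(P)$.

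There are $O(n^4)$ tests, each in dimension less than $q^4$. As candidates, take the chains whose parameters are positive multiples of $1/N$ and whose weight $w$, computed to within $N^{-2}$, is at least $1/N$.

The weight can be computed by a grid search of polynomial size. Indeed, a point with $I_e-I_f\le\tau$ is within $O(\tau^{1/4})$ of $\{I_e\le I_f\}$: use noise of rate $\sqrt\tau$ if $I_e\ge\sqrt\tau$, and Pinsker's inequality otherwise. The minimum over the additional part of $\mathcal E_{e,f}$ is $-\log\sum_{x_1}\max_{x_2}P(x_1,x_2)$. ∎

### 3.3 Contacts are Exceptional

Assume $q\ge3$. We show that the members of $H_{e,f}$ with a contact form a set of less than full dimension.

All sets below are definable in the real field with exponentiation, which is o-minimal (Wilkie 1996). We use three standard facts about definable sets (van den Dries 1998, Chapter 4):

- Definable maps do not increase dimension.
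- If a set maps to a base of dimension $a$ with fibers of dimension at most $b$, its dimension is at most $a+b$.
- A set with empty interior has less than full dimension, and has measure zero.

In particular, an analytic equation that is not an identity on a connected domain removes at least one dimension. Each of the finitely many supports and ranks is counted separately.

Let $(Q,P')$ be a contact for $P\in H_{e,f}$. Discarding a lower-dimensional set, we assume that the channels of $P$ leading away from $e$ are invertible matrices. Let $S$ be the support of $Q_f$, and let $w'=D(Q\|P')$.

The second condition for a contact gives $g(Q)=0$. Hence $Q$ minimizes $D(\cdot\|P)$ over $\{g\le0\}$ and $D(\cdot\|P')$ over $\{g\ge0\}$. Lemma 1 and the Lagrange condition for $P'$ give, on the support of $Q$,
$$Q\propto P\,e^{\lambda(s_f-s_e)},\qquad Q=P'\,e^{w'+\mu(s_e-s_f)},\tag{2}$$
with $\lambda>0$ and $\mu\ge0$.

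In fact $\mu>0$. Otherwise $Q$ is $P'$ conditioned on $x_f\in S$, and is a chain of the same shape as $P'$. Its channels away from $f$ are strictly positive by Lemma 1(a), so (DP) contradicts Lemma 1(b).

Powers with exponents involving $\lambda$ or $\mu$ are taken entrywise below.

#### 3.3.1 Disjoint Pairs

**Lemma 4** *If $e\cap f=\emptyset$, the distributions with a contact form a set of dimension less than $\dim H_{e,f}=2(q^2-1)+(q-1)^2$.*

**Proof** Let $P$ be a chain $X_1-X_2-X_3-X_4$. Put $F=Q_{23}$, $G=Q_{14}$ and $m=q-1$. The matrix $F$ is strictly positive.

Under $P'$, the variables $X_2,X_3$ are independent given $X_1,X_4$. Comparing the two parts of eq. 2 at one point of $S$ therefore gives $P_{23}=u(x_2)v(x_3)F^{\lambda+\mu}$ for some positive $u,v$. Substituting back,
$$Q(x)=A(x_1,x_2)\,F(x_2,x_3)^\mu\,B(x_3,x_4)\,G(x_1,x_4)^\lambda .$$
Here $A$ and $B$ are the outer channels of $P$ with rows and columns rescaled, so they are invertible. For all $x$,
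$$P(x)\propto A(x_1,x_2)\,F(x_2,x_3)^{\lambda+\mu}\,B(x_3,x_4)\left(\frac{Q_1Q_4}{Q_2Q_3}\right)^{\lambda}.$$
So $(\lambda,\mu,F,G,A,B)$ determines $P$, and $P$ is unchanged by $(A,B)\mapsto(tA,B/t)$.

Let $C$ be the matrix product $AF^\mu B$. Taking the two marginals of $Q$ yields
$$C=G^{1-\lambda}\ \text{ on }S,\qquad F^{1-\mu}=A^{\top}G^\lambda B^{\top}.\tag{3}$$
If $\mu=1$, then $G^\lambda$ has rank one and $I_f=0$. So $\mu\ne1$.

Put $L=(F^{1-\mu})^\top F^\mu$. Let $\zeta$ be the dimension of its centralizer, and let $\kappa$ be the larger of the coranks of $F^\mu$ and $F^{1-\mu}$. We choose the data in the following order.

1. The multipliers contribute 2 dimensions.
2. Let $d_F$ be the number contributed by $F$.
3. The pair $(G,C)$ is determined by $G$ on $S$ and $C$ off $S$, which gives $q^2-1$ parameters. The equation $I(G)=I(F)>0$ removes one, since $I(G)$ tends to zero at a point mass.
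4. By eq. 3, $B^{-1}L=(G^\lambda)^\top C\,B^{-1}$. So $B$ contributes at most $\zeta-1$ dimensions up to scale.
5. Now $AF^\mu$ and $(G^\lambda)^\top A$ are known, and $G^\lambda$ has the rank of $F^{1-\mu}$. So $A$ contributes at most $\kappa^2$.

The total is at most $q^2-1+d_F+\zeta+\kappa^2$. It remains to show
$$d_F+\kappa^2+\zeta<q^2-1+m^2.\tag{4}$$
The matrix $L$ is strictly positive, so its Perron eigenvalue is simple. Consider $L$ on the complementary invariant subspace, which has dimension $m\ge2$.

*Suppose $L$ is not scalar there.* A non-scalar $m\times m$ matrix has a centralizer of dimension at most $(m-1)^2+1\le m^2-2$. So $\zeta\le m^2-1$. Having corank $\kappa$ is a condition of codimension $\kappa^2$, and nonzero entrywise powers are diffeomorphisms. So $d_F\le q^2-1-\kappa^2$, and eq. 4 follows.

*Suppose $L$ equals a scalar $\theta$ there.* Then $\zeta=m^2+1$, and $L-\theta\,\mathrm{Id}$ has rank one. Write the $j$-th column of $F$ as $\pi_jh_j$, with $h_j$ a probability vector, and set $\Gamma_{jk}=\sum_x h_j(x)^{1-\mu}h_k(x)^\mu$. Then $\Gamma-\theta\,\mathrm{diag}(1/\pi_j)$ has rank one.

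If $\theta=0$, then $\Gamma_{jk}\Gamma_{kj}=1$ for all $j,k$. By the strict Jensen inequality all $h_j$ are then equal, contrary to $I_e>0$. So $\theta\ne0$, $L$ is invertible, and $\kappa=0$. For distinct $j,k,l$, a vanishing minor gives
$$1-\theta/\pi_j=\Gamma_{jk}\Gamma_{lj}/\Gamma_{lk}.$$
Thus the $h_j$ determine the probability vector $\pi$, and $d_F\le q^2-q$. Since $q\ge3$, eq. 4 follows. ∎

#### 3.3.2 Overlapping Pairs

**Lemma 5** *If $e=\{1,2\}$ and $f=\{1,3\}$, the distributions with a contact form a set of dimension less than $\dim H_{e,f}=2q^2-q-1$.*

**Proof** Write $(a,y,z)$ for $(x_1,x_2,x_3)$, and $P=P(a,y)W(y,z)$ with $W$ invertible. Put $\pi=Q_1$, $\phi_a(y)=Q(y|a)$ and $\psi_a(z)=Q(z|a)$. Each $\phi_a$ is strictly positive. Let $S_a$ be the support of $\psi_a$.

View $S$ as a bipartite graph on rows $a$ and columns $z$. It has no isolated vertex. Call its components *blocks*, and let $b$ be their number. If $b=q$, then $X_3$ determines $X_1$ and $I_f=H(X_1)>I_e$. So $b\le q-1$.

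Under $P'$, $X_1$ and $X_2$ are independent given $X_3$. By eq. 2, the vectors $P(a,\cdot)/\phi_a^{\lambda+\mu}$ are therefore proportional for rows that share a column, and hence throughout a block. Substituting back,
$$Q(y,z|a)\propto B(y,z)\,\phi_a(y)^\mu\,\psi_a(z)^\lambda .\tag{5}$$
Within each block, $B$ is obtained from the corresponding columns of $W$ by positive row and column scalings. So the columns of $B$ in a block are linearly independent. Taking marginals,
$$\phi_a^{1-\mu}\propto B\psi_a^\lambda,\qquad \psi_a^{1-\lambda}\propto B^\top\phi_a^\mu\ \text{ on }S_a.\tag{6}$$

The pair $(Q,\lambda)$ determines $P(a,y)W(y,z)$ for $(a,z)\in S$, up to a constant fixed by normalization. For each $y$, this determines the two factors up to one scalar per block, and $\sum_zW(y,z)=1$ fixes one scalar. So at most $q(b-1)$ dimensions remain for $P$. It suffices to prove
$$\dim\{(Q,\lambda)\}\le 2q^2-qb-2.\tag{7}$$

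*The equation $I_e=I_f$.* Fix the laws $Q(\cdot,\cdot|a)$. The equation removes a dimension from $\pi$, unless it holds for all $\pi$. Suppose it does, and take $\pi=(1-t)\delta_a+t\delta_{a'}$. At $t=0$ the function $I_e$ is analytic, whereas $I_f$ has infinite slope if $S_{a'}\not\subset S_a$. So all $S_a$ are equal, and $S$ is full.

Comparing Taylor coefficients at $t=0$ then shows that $\phi_{a'}/\phi_a$ under $\phi_a$ and $\psi_{a'}/\psi_a$ under $\psi_a$ have the same moments, and hence the same law. Given $a$, choose $a'$ with $\phi_{a'}\neq\phi_a$. We obtain nonempty proper subsets $U,V$ of the alphabet with
$$\phi_a(U)=\psi_a(V).\tag{8}$$
This is a nontrivial linear condition on $Q(\cdot,\cdot|a)$.

*The case $\mu\ne1$.* Choose a root row in each block. Given $\lambda$ and $\mu$, the conditional law of a root $a$ determines, by eq. 5, the columns of $B$ in $S_a$ up to a common factor. The root laws and the remaining columns of $B$ thus take $q^2-b$ parameters in total.

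For any other row, $\psi_a$ determines $\phi_a$ by the first part of eq. 6, and then determines the conditional law. The second part of eq. 6 becomes an analytic equation in $\psi_a$.

- If $\lambda\ne1$ and $|S_a|\ge2$, this equation is not an identity, because ratios of coordinates are bounded on its right side and unbounded on its left. So for $\lambda\neq1$ the row contributes at most $\max(|S_a|-2,0)$ dimensions.
- If $\lambda=1$ and $|S_a|<q$, the row contributes at most $|S_a|-1\le q-2$.
- If $\lambda=1$ and $|S_a|=q$, there is one block, $B$ is invertible, and eq. 6 determines the row.

Each non-root row thus contributes at most $q-2$. Including $\lambda,\mu$ and $\pi$, the total is at most
$$2+(q^2-b)+(q-b)(q-2)+(q-1)=2q^2-qb+1-(q-b).$$
The equation $I_e=I_f$ saves one dimension, either from $\pi$ or, by eq. 8, from the root law. This proves eq. 7 when $b=1$. When $b\ge2$, every $|S_a|$ is less than $q$, and we save one more: either $\lambda=1$, or a non-root row contributes at most $q-3$. Since $q-b\ge1$, eq. 7 follows again.

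*The case $\mu=1$.* Now $B\psi_a^\lambda$ is a constant vector. By independence of the columns, $\psi_a$ is the same for all rows of a block. So the blocks are complete rectangles, and $b\ge2$ because $I_f>0$. By eq. 5, in block $c$ we have $Q(y,z|a)=\phi_a(y)V_c(y,z)$, where $V_c$ is a stochastic matrix with independent columns. Eq. 2 gives, on this block,
$$P'(a,y,z)=e^{-w'}\,\frac{\pi_a}{\pi(c)}\,Q_2(y)\,V_c(y,z).$$
So each block has $P'$-probability $e^{-w'}$.

Suppose some block has a single column. Choose $h(a)\in S_a$ for each $a$. The event $X_3=h(X_1)$ contains that block and part of another, so its $P'$-probability exceeds $e^{-w'}$. Conditioning $P'$ on it gives a member of $\mathcal E_{f,e}$ at divergence less than $w'$, a contradiction.

Hence every block has at least two columns, and so some block $c$ has two rows $a,a'$. The equality $\psi_a=\psi_{a'}$ reads $(\phi_a-\phi_{a'})^\top V_c=0$. This condition is nontrivial, because $V_c$ has rank at least two. As $S$ is not full, $I_e=I_f$ removes a dimension from $\pi$. Counting $\lambda$, the $V_c$, the $\phi_a$ and $\pi$ gives
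$$1+q(q-b)+\big(q(q-1)-1\big)+(q-2)=2q^2-qb-2,$$
which is eq. 7. ∎

The two lemmas give the main result.

**Theorem 2** *Let $q\ge3$ and $n\ge3$. The tournament learner has $E(P)\ge K(P)$ at every tree distribution, and $E(P)>K(P)$ at almost every tree distribution.*

**Proof** Fix a $T$-pair $(e,f)$, and parametrize $P$ by $P_e$ and the channels leading away from $e$. Each outer channel of $P_{e\cup f}$ is a product of channels along a path. When the other factors are invertible, this product is an invertible affine function of its first factor. By Fubini's theorem, the preimage of a null subset of $H_{e,f}$ is null in $\mathcal M^+(T)$. By Lemmas 4 and 5, for almost every $P$ none of these finitely many marginals has a contact. Now apply Proposition 1. ∎

## 4 The Size of the Gain and the Binary Case

Our first example has a weak edge at variable 2, whose rivals $3,\dots,n$ are near copies of each other. Chow–Liu has a poor exponent at the competing distributions in any case, so almost the whole gap can be given to the true tree.

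**Theorem 3** *Let $q\ge2$, $n\ge4$ and $c<4$. Some learner has $E\ge K$ at every tree distribution and $E(P)\ge cK(P)$ at some tree distribution $P$.*

**Proof** Choose $\rho\in(0,1)$ and $r>0$ with $c(1-\rho)/2<r^2<1-\rho^2$. Choose $\rho'<1$ so close to 1 that $\delta=\sqrt{2(1-\rho')}$ is less than 1 and
$$r+\frac{2\delta}{1-\delta}<\sqrt{1-\rho^2}.\tag{9}$$

Under $P_0$, let $X_1$ be uniform and independent of a chain $X_2-\dots-X_n$, whose path we call $T_0$. The variable $X_2$ is uniform. Each later variable copies its predecessor, with probability $\rho$ for $X_3$ and $\rho'$ afterwards, and is otherwise drawn uniformly. Let $\xi$ have mean 0 and variance 1 under the uniform law. For small $\epsilon>0$ put
$$P_\epsilon=P_0\big(1+\epsilon\,\xi(x_1)\xi(x_2)\big),\qquad T=T_0+\{1,2\}.$$

Norms are those of $L^2(P_0)$. Near $P_0$ we have $D(Q\|Q')=(\tfrac12+o(1))\|(Q-Q')/P_0\|^2$. Replacing $\xi(x_2)$ by $(\xi(x_2)+\xi(x_3))/2$ in $P_\epsilon$ makes $I_{12}=I_{13}$. Hence
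$$K(P_\epsilon)\le(1+o(1))\,\epsilon^2(1-\rho)/4.$$

The learner outputs $T$ on the ball $D(\hat P_N\|P_\epsilon)\le r^2\epsilon^2/2$, and runs Chow–Liu elsewhere. For small $\epsilon$, its exponent at $P_\epsilon$ is at least $cK(P_\epsilon)$. It remains to show that, for small $\epsilon$, no $Q$ in this ball has $D(Q\|P')<K(P')$ with $P'\in\mathcal M^+(T')$ and $T'\ne T$.

Suppose such $Q,P'$ exist along a sequence $\epsilon\to0$, with $T'$ fixed. Then $T'$ is a maximum-weight tree for $P_0$, so $T'=T_0+\{1,j\}$ with $j\ge3$. By Lemma 2, $P'\to P_0$.

Let $Y(Q)=(Q-Q_1\otimes Q_{2,\dots,n})/P_0$. As a function of $Q/P_0$, its derivative at $P_0$ is an orthogonal projection. So near $P_0$,
$$\|Y(Q)-Y(Q')\|\le(1+o(1))\sqrt{2D(Q\|Q')}.$$
Let $L_j$ be the space of functions of $(x_1,x_j)$ that are centered in each argument. The distance from $Y(P_\epsilon)=\epsilon\,\xi(x_1)\xi(x_2)$ to $L_j$ is at least $\epsilon\sqrt{1-\rho^2}$.

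Put $h(x_1,x_j)=q\,(P'(x_1|x_j)-P'(x_1))$ and $a=\|h\|$. Then $Y(P')=(1+o(1))h$, which lies within $o(a)$ of $L_j$. Let $k\ge3$ be a neighbor of $j$ in $T_0$. Feeding $X_k$ instead of $X_j$ into the channel that generates $X_1$ turns $P'$ into a member of $\mathcal E_{T'}$. Since $\|h(x_1,x_k)-h(x_1,x_j)\|\le\delta a$, we get $\sqrt{2K(P')}\le(\delta+o(1))a$. The triangle inequality through $Y(Q)$ now gives
$$\|Y(P_\epsilon)-Y(P')\|\le(r+o(1))\epsilon+(\delta+o(1))a.$$
This implies first $a\le(2+o(1))\epsilon/(1-\delta)$, and then $\sqrt{1-\rho^2}\le r+2\delta/(1-\delta)$, contrary to eq. 9. ∎

One case is left, and it needs a third-order calculation.

**Theorem 4** *Let $q=2$ and $n=3$. Some learner has $E\ge K$ at every tree distribution and $E(P)>K(P)$ at some tree distribution $P$.*

**Proof** Use the ratio rule with the hypotheses $\mathcal M^+(T)$ and the sets $\mathcal E_T$. By Lemma 3 it suffices to find $P$ with no contact.

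Let $z_i$ be $X_i$ standardized, and let $\sigma_i=\mathbb E z_i^3$. Write
$$Q=Q_1Q_2Q_3\Big(1+\sum_{i<j}r_{ij}z_iz_j+r\,z_1z_2z_3\Big).$$
Then $I_{ij}=r_{ij}^2/2-\sigma_i\sigma_jr_{ij}^3/6+O(r_{ij}^4)$. Near a positive product distribution, the marginals, $r$ and $t_{ij}=\mathrm{sign}(r_{ij})\sqrt{2I_{ij}}$ are analytic coordinates.

Let $P$ be a chain $X_1-X_2-X_3$ with $t_{12}=\alpha$ and $t_{23}=\beta$, both $O(\epsilon)$. If $Q$ has the marginals of $P$, $r=0$ and $t_{ij}=O(\epsilon)$, then
$$D(Q\|P)=\tfrac12\Big(1-\tfrac{\sigma_1\sigma_2\alpha}3\Big)(t_{12}-\alpha)^2+\tfrac12\Big(1-\tfrac{\sigma_2\sigma_3\beta}3\Big)(t_{23}-\beta)^2+\tfrac12t_{13}^2-t_{12}t_{13}t_{23}+O(\epsilon^4).$$
For general $Q$, the quadratic part also has a positive definite term in $r$ and the differences of the marginals, with no cross terms. So $D(\cdot\|P)$ has a unique nearby critical point on the hyperplane $t_{12}=t_{13}$, at which these extra coordinates are $O(\epsilon^2)$. At that point,
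$$t_{12}=\tfrac\alpha2\Big(1-\tfrac{\sigma_1\sigma_2\alpha}6+\beta\Big)+O(\epsilon^3),\qquad t_{23}=\beta+\tfrac{\alpha^2}4+O(\epsilon^3),\tag{10}$$
$$D(Q\|P)=\tfrac{\alpha^2}4\Big(1-\tfrac{\sigma_1\sigma_2\alpha}6-\beta\Big)+O(\epsilon^4).\tag{11}$$
On the hyperplane $t_{12}=-t_{13}$, the term $-\beta$ in eq. 11 becomes $+\beta$.

Take $\alpha=\beta=\epsilon>0$, $\sigma_2=0$ and $\sigma_1=\sigma_3=\sigma\ne0$. Suppose contacts $(Q,P')$ exist along a sequence $\epsilon\to0$. Up to exchanging variables 1 and 3, $Q$ is the point of eq. 10. There $I_{23}>I_{12}=I_{13}$, so the tree of $P'$ is $T'=1-3-2$. By Lemma 2, $P'$ tends to the same product distribution as $P$.

Let $\alpha'=t_{13}(P')$ and $\beta'=t_{23}(P')$. The point $Q$ also minimizes $D(\cdot\|P')$ on $t_{12}=t_{13}$. So eqs. 10 and 11 apply to $P'$, with indices 2 and 3 exchanged and with $\max(|\alpha'|,|\beta'|)$ as the small parameter. Matching the two versions of eq. 10 gives first $\alpha',\beta'=O(\epsilon)$, and then
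$$\alpha'=\epsilon+\sigma^2\epsilon^2/6+O(\epsilon^3),\qquad\beta'=\epsilon+O(\epsilon^3).$$
By eq. 11,
$$D(Q\|P')=\tfrac{\epsilon^2}4\big(1-\epsilon+\sigma^2\epsilon/6\big)+O(\epsilon^4).$$
Applying eq. 11 to the other edge of $P'$ gives a point with $t_{23}=t_{12}$ at divergence $\tfrac{\epsilon^2}4(1-\epsilon)+O(\epsilon^4)$. This point lies in $\mathcal E_{T'}$ and is closer to $P'$ than $Q$ is, a contradiction. ∎

## 5 Discussion

The Chow–Liu exponent is not optimal in either natural sense. At each tree distribution it is strictly below the best exponent of a consistent learner. Moreover, by Theorems 2–4, for every alphabet and every $n\ge3$ another learner is never worse and is somewhere better. For $q\ge3$ the improvement holds almost everywhere, because a most likely error for one tree is almost never also a most likely error for another.

These results concern exponents, and do not say at which sample size the gain appears. The degree of the polynomial running time grows with $q$, so a simpler improved comparison of two edges would be of practical interest. We have not determined whether four is the largest loss-free gain, or at which binary distributions a loss-free gain is possible.
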